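\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Err}{\mathrm{Err}}

\title{Bandit Samplers for Attention without the Softmax Normalizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit samplers learn which neighbors a graph neural network should read, and a main reason for introducing them was to handle attention. Their guarantees assume that the weight of a sampled neighbor is observed. Under softmax attention it is not, because the normalizer involves the skipped neighbors and changes at every step. We determine what can be achieved from unnormalized scores alone. For a vertex with $n$ neighbors, $k$ reads per step and $T\ge n^3$ steps, the best possible ratio between the variance of a learned sampler and that of the best fixed sampler is $\Theta\big(1+n/(k\min\{k,\ln T\})\big)$. The known factor of $3$ therefore cannot be extended to attention unless $k=\Omega(\sqrt n)$. Nevertheless, the \emph{error} of the aggregated message can be controlled at every degree. For adaptively chosen scores and all $k$ above an absolute constant, our sampler has total squared error at most $4+\varepsilon$ times the effective variance of the best fixed sampler that is told the normalizer, plus $O(\varepsilon^{-2}n\ln n)$. A simpler version gives $8+\varepsilon$ for every $k\ge2$. Neither bound depends on the range of the scores. The constant $4$ and the linear dependence on $n$ are optimal.
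\end{abstract}

\section{Introduction}
A layer of a graph neural network (GNN) replaces the embedding of each vertex by a function of a weighted average over its neighbors. On large graphs this average is estimated from a small number $k$ of sampled neighbors~\cite{sage,fastgcn}. The choice of sampling distribution matters most for attentive GNNs~\cite{gat}, where a few neighbors may carry nearly all the weight and the weights move during training.

Liu et al.~\cite{liu} proposed to learn this distribution with an adversarial bandit algorithm. They showed that the accumulated variance is at most three times that of the best fixed distribution, up to a term sublinear in the number of steps. The analysis needs the normalized weight of each sampled neighbor. With attention, the sampler sees only unnormalized scores. Liu et al.\ fill the gap with a surrogate for the attention mass of the sample, which their theorem does not cover.

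The missing normalizer is a real obstacle. A neighbor that dominates the sample may dominate the whole neighborhood, or it may be negligible next to a neighbor that was not drawn. The sampler cannot tell these cases apart, so it observes neither its loss nor an unbiased estimate of it. Using raw scores does not help, since this weights each step by the square of an unknown number. Can a sampler that never sees the normalizer compete with the best one that does?

{\bfseries Present work}. The answer depends on what is measured. For the variance criterion of~\cite{liu} it is no, and we find the optimal ratio up to constant factors. The obstruction comes from neighbors that are very important and very rarely drawn. They can make the variance as large as the degree, although they add at most a constant to the error of a self-normalized estimator.

For the squared error of the aggregated message the answer is yes. We construct a reward from ratios of sampled scores and prove that its linear regret bounds a truncated variance. The proof is a correlation inequality, and it does not require the reward to approximate the gradient of the variance. We then give an estimator whose error is bounded by the truncated variance.

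Our contributions are as follows.
(\textbf{1}) We give a bandit sampler for softmax attention whose error is within a factor $4+\varepsilon$ of the optimal variance for large $k$, and $8+\varepsilon$ for all $k\ge2$. The additive term depends neither on the horizon nor on the range of the scores (Theorem~\ref{thm:upper}). This yields a training guarantee for an attention layer (Corollary~\ref{cor:train}).
(\textbf{2}) We show that no algorithm has a factor below $4-o(1)$ as $k\to\infty$ (Theorem~\ref{thm:four}). With a known normalizer the factor is $1$~\cite{borsos18}, so $4$ is the exact price of not knowing it.
(\textbf{3}) We show that the optimal ratio for the variance itself is $\Theta(1+n/(k\min\{k,\ln T\}))$ (Theorem~\ref{thm:var}). Hence no surrogate can carry the guarantee of~\cite{liu} over to attention when $k\ll\sqrt n$.

\section{Problem Setting}
An attentive layer computes, at a vertex $v_i$ with neighborhood $\mathcal N_i$,
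\[
h_i^{(l+1)}=\sigma\big(\mu_i W^{(l)}\big),\qquad
\mu_i=\sum_{j\in\mathcal N_i}\alpha_{ij}h_j^{(l)},\qquad
\alpha_{ij}=\frac{\tilde\alpha_{ij}}{\sum_{j'\in\mathcal N_i}\tilde\alpha_{ij'}},
\]
where the $\tilde\alpha_{ij}>0$ are the \emph{scores}. As in~\cite{liu}, we study one aggregator. We drop $i$ and $l$ and identify $\mathcal N_i$ with $[n]=\{1,\dots,n\}$, where $n\ge2$. The letters $c$ and $C$ denote positive absolute constants.

At each step $t=1,\dots,T$, the environment fixes scores $\tilde\alpha_j(t)>0$ and messages $h_j(t)$ of Euclidean norm at most $1$. These may depend on everything that happened earlier, as they do in training. Without seeing them, the sampler chooses a distribution $q^t$ on $[n]$. It draws $J_1,\dots,J_k$ independently from $q^t$, reads their scores and messages, and outputs $\hat\mu(t)$. Its total error is
\[
\Err=\sum_{t=1}^T\|\hat\mu(t)-\mu(t)\|^2 .
\]
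Our lower bounds hold for the larger class of \emph{probing algorithms}. Such an algorithm announces $q^t$, then reads any $k$ neighbors, chosen adaptively and not necessarily from $q^t$, and outputs anything it likes. Both algorithms of~\cite{liu} belong to this class.

The \emph{effective variance} of $q$ and its optimum in hindsight are
\begin{equation}\label{eq:V}
\V^t(q)=\sum_{j=1}^n\frac{\alpha_j(t)^2}{q_j},\qquad
\V^\star=\min_q\sum_{t=1}^T\V^t(q).
\end{equation}
This is the criterion of~\cite{liu} for messages of unit norm. Note that $\V^\star\ge T$. Omitting $t$, let $\omega_j=\alpha_j/q_j$ be the importance weight of $j$. The estimator $\frac1k\sum_s\omega_{J_s}h_{J_s}$, which needs the normalizer, has variance $(\V(q)-\|\mu\|^2)/k$ for unit messages. So $\V^\star/k$ is the benchmark for $\Err$.

We also use the \emph{truncated variance} at level $\kappa>0$,
\[
\U_\kappa(q)=\sum_{j=1}^n\alpha_j\,\frac{\kappa\,\omega_j}{\kappa+\omega_j}.
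\]
As $\kappa$ grows, $\U_\kappa(q)$ increases to $\V(q)=\sum_j\alpha_j\omega_j$, and $\U_\kappa(q)/\kappa$ decreases.

\section{Related Works}
Three lines of work are closest to ours.

The first is \emph{online variance reduction}. The factor $3$ goes back to Salehi et al.~\cite{salehi}. Borsos et al.\ obtained the factor $1$ with sublinear regret~\cite{borsos18} and extended the problem to mixtures of proposals~\cite{borsos19}. Zhang et al.~\cite{thanos} redesigned the reward of~\cite{liu} and bounded its dynamic regret. All these analyses assume that the true reward of a sampled item is observed. For attention, Sato et al.~\cite{sato} analyze uniform sampling, with constants that depend on a bound on the scores. Methods for Transformers can instead locate heavy keys through a search index~\cite{zharkov}, which is a stronger form of access than ours.

The second is \emph{self-normalized importance sampling}. Agapiou et al.~\cite{agapiou} proved the error bound $4\V(q)/k$ for a given $q$. Our Proposition~\ref{prop:est} adapts their decomposition to the truncated variance. It uses damped weights in the spirit of~\cite{ionides,metelli}, and a normalizing equation that resembles Bennett's~\cite{bennett}. A proposal can be optimized for a \emph{single} unnormalized target~\cite{akyildiz}, since the normalizer is then a constant factor in the objective. Here each step brings a new target, which is evaluated only $k$ times.

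The third is \emph{inference from small subsets}. Comparing a candidate with a random set drawn from one's own distribution is the idea behind stable lotteries in committee selection~\cite{cheng}, and our reward can be seen as a cardinal version of it. A threshold at $k=\sqrt n$ appears in approximate inclusion--exclusion~\cite{linial} and in learning choice models from small slates~\cite{chierichetti}. Our hard instance for the variance modifies \v Spalek's dual polynomial for OR~\cite{spalek}. Extrapolation across sample sizes is a standard way to reduce bias~\cite{he}, and its logarithmic reach is familiar from the unseen species problem~\cite{orlitsky}.

To our knowledge, no earlier result gives a constant factor relative to the best sampler when the normalizer is both unknown and changing.

\section{Self-Normalized Samplers as Bandit Problems}\label{sec:idea}
With known weights, the natural \textbf{reward} of neighbor $j$ is $\omega_j^2=-\partial\V/\partial q_j$. Convexity then bounds $\V(q)-\V(q^\star)$ by the linear \textbf{regret} $\sum_j(q_j^\star-q_j)\omega_j^2$.

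Much less than an estimate of $\omega_j$ is needed. Suppose that numbers $\beta_j$ satisfy
\begin{equation}\label{eq:two}
\beta_j\ge\frac{\kappa\,\omega_j}{\kappa+\omega_j}\quad\text{for all }j,
\qquad\qquad
\sum_jq_j\beta_j^2\le\sum_j\alpha_j\beta_j .
\end{equation}
Since $2\alpha_j\beta_j\le\alpha_j^2/q_j^\star+q_j^\star\beta_j^2$, every distribution $q^\star$ then satisfies
\begin{equation}\label{eq:master}
\U_\kappa(q)\;\le\;2\sum_j\alpha_j\beta_j-\sum_jq_j\beta_j^2
\;\le\;\V(q^\star)+\sum_j(q_j^\star-q_j)\,\beta_j^2 .
\end{equation}
So low regret for the rewards $\beta_j^2$ bounds our truncated variance by the variance of the best sampler. The conditions~\eqref{eq:two} allow $\beta_j$ to exceed $\omega_j$ by an arbitrary factor, which will happen whenever $q$ overlooks the dominant neighbors.

We take $\beta_j$ to be the expected share of $j$ in a sample, suitably scaled. The product of its shares in two independent halves of the sample is then an unbiased estimate of $\beta_j^2$.

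{\bfseries Discussions.} The limit of $k$ reads holds at every step, as in~\cite{liu}, where it bounds memory use. Theorem~\ref{thm:var} does not apply to algorithms that may occasionally scan the whole neighborhood.

Inequality~\eqref{eq:master} holds step by step, so the comparator need not be constant. We allow $M$ \emph{proposals} $\xi^{1,t},\dots,\xi^{M,t}$. These are distributions on $[n]$, shown to the sampler before step $t$, whose supports together cover $[n]$. They may be computed from features of the current query, for example. The benchmark becomes
\[
\V^\star=\min_{v}\sum_t\V^t\Big(\sum_ev_e\xi^{e,t}\Big),
\]
with $v$ ranging over distributions on $[M]$. Put $N=\min\{n,M\}$. Unless stated otherwise, the proposals are the $n$ point masses, which gives back~\eqref{eq:V} with $N=M=n$.

\begin{algorithm}
\caption{Bandit sampler for attention.}\label{alg:main}
\begin{algorithmic}[1]
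\Require sample size $k\ge2$, admissible profile $P$ (Section~\ref{sec:reward}), exploration rate $\gamma\in(0,\frac12]$.
\For{$t=1,2,\dots$}
\State Get $q^t$ from \textbf{EXP4} (Appendix~\ref{app:alg}).
\State Draw $J_1,\dots,J_k\sim q^t$ and set $\tilde\omega_s=\tilde\alpha_{J_s}(t)/q^t_{J_s}$ for $s=1,\dots,k$.
\State Output $\hat\mu(t)$ from Eq.~\eqref{eq:est}.
\State Compute $\hat\beta_s^+$ and $\hat\beta_s^-$ from Eq.~\eqref{eq:beta} and pass the rewards $\hat\beta_s^+\hat\beta_s^-$ to \textbf{EXP4}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Algorithms}
Algorithm~\ref{alg:main} needs an estimator and a reward. Both are unchanged when all scores of a step are multiplied by a common factor. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Estimator}
Let $z>0$ be the unique number for which the weights below sum to one, and set
\begin{equation}\label{eq:est}
\hat u_s=\frac{\tilde\omega_s}{\tilde\omega_s+z},\qquad
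\hat\mu=\sum_{s=1}^k\hat u_s\,h_{J_s}.
\end{equation}
Such a $z$ exists because the sum decreases continuously from $k\ge2$ to $0$.

\begin{proposition}\label{prop:est}
For all scores, all $q$ with full support and all messages of norm at most $1$, we have $\E\|\hat\mu-\mu\|^2\le4\,\U_k(q)/k$.
\end{proposition}

\subsection{The Reward}\label{sec:reward}
A \emph{profile} is a polynomial $P(z)=\sum_{m=1}^dP_mz^m$ that is convex and nondecreasing on $[0,1]$ and has $P(1)=1$. We require $2d-1\le k$. Reading sample indices modulo $k$, define
\begin{equation}\label{eq:beta}
\hat\beta_s^{\pm}=\sum_{m=1}^dP_m\,
\frac{m\,\tilde\omega_s}{\tilde\omega_s+\tilde\omega_{s\pm1}+\dots+\tilde\omega_{s\pm(m-1)}},
\qquad \beta_j=\E\big[\hat\beta_s^{\pm}\mid J_s=j\big].
\end{equation}
The two signs use disjoint sets of other draws. Therefore $\E[\hat\beta_s^+\hat\beta_s^-\mid J_s=j]=\beta_j^2$.

The \emph{plain profile} is $P(z)=z^d$ with $d=\lceil k/2\rceil$. For it, $\hat\beta^\pm_s/d$ is just the share of draw $s$ in its right or left half of the sample. We say that a profile has \emph{level} $\kappa$ if the first condition in~\eqref{eq:two} holds for all scores and all $q$ with full support.

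\begin{proposition}\label{prop:beta}
Every profile satisfies $0\le\beta_j\le P'(1)$ and $\sum_jq_j\beta_j^2\le\sum_j\alpha_j\beta_j$, and has level $1/(2\int_0^1P)$. The profile $z^d$ has level $d$.
\end{proposition}

A profile is \emph{admissible} if it is given in the form $P(z)=R(z^b)$, where $b\ge1$ is an integer and $R(y)=\sum_{l\ge1}R_ly^l$ is a profile with $R_1>0$. The noise in its rewards is measured by
\[
\Gamma=\frac1{R_1}\sum_ll\,|R_l|\;\ge1 .
\]
The plain profile is admissible with $R(y)=y$, $b=d$ and $\Gamma=1$.

\subsection{Extension to Higher Levels}
Splitting the sample in two costs the plain profile half of its level. Coefficients of both signs recover this loss and go further, at the price of more noise.

\begin{proposition}\label{prop:high}
For every integer $1\le D\le k/8$ there is an admissible profile of degree at most $k/2$ with level $cDk$ and $\Gamma\le e^{CD}$.
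\end{proposition}

\section{Regret Analysis}
Our main theorem bounds the error of the messages that the sampler actually outputs.

\begin{theorem}\label{thm:upper}
Let $\gamma\in(0,\frac12]$. The following hold for every horizon, every adaptive environment and every family of $M$ proposals.
\begin{enumerate}
\item[(a)] For every $k\ge2$, Algorithm~\ref{alg:main} with the plain profile satisfies
\[
\E\,\Err\le8(1+10\gamma)\,\frac{\E\,\V^\star}{k}+\frac{16\,N\ln M}{\gamma^2}.
\]
\item[(b)] There is an absolute constant $k_0$ such that for every $k\ge k_0$, Algorithm~\ref{alg:main} with a profile from Proposition~\ref{prop:high} satisfies
\[
\E\,\Err\le4(1+10\gamma)\,\frac{\E\,\V^\star}{k}+\frac{C\,N\ln M}{\gamma^2}.
\]
\end{enumerate}
Both bounds remain true if each term $\alpha_j^2/q_j$ in $\V^\star$ is replaced by $\min\{\alpha_j^2/q_j,\;Ck\alpha_j\}$.
\end{theorem}

The proof sums~\eqref{eq:master} over the steps. The second condition in~\eqref{eq:two} bounds the total reward as well, and this is why the additive term is free of $T$. By comparison, the additive term in~\cite{liu} grows like $n^2\sqrt T$ even with known weights. For a fixed number of proposals, our additive term does not depend on $n$ either. The last sentence of the theorem lets the comparator ignore any part of the attention, at a cost proportional to its mass. The constants $k_0$ and $C$ that our proof gives in (b) are very large, so (a) is the version to implement.

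The next theorem shows that both terms in (b) are needed.

\begin{theorem}\label{thm:four}
\begin{enumerate}
\item[(a)] Let $n\ge k^2$. There is an environment with i.i.d.\ steps and messages in $\{-1,1\}$ in which every probing algorithm satisfies $\E\,\Err\ge(4-Ck^{-1/8})\,\E\,\V^\star/k$ for every $T$.
\item[(b)] Let $K\ge1$ and $4K\le k\le n/2$. There are a horizon and an environment in which every probing algorithm satisfies $\E\,\Err\ge K\,\E\,\V^\star/k+cn/K$.
\end{enumerate}
\end{theorem}

Since $\V^\star\ge T$, no additive term of order $o(T)$ can lower the factor in (a). The same instance explains why~\eqref{eq:V} uses a bound on the message norms. If each term of $\V^t$ is multiplied by $\|h_j\|^2$, the factor is at least $(1-o(1))k^{1/4}$, because neighbors with zero messages still affect the normalizer.

We now turn to the criterion of~\cite{liu}. Define
\[
\mathcal R(n,k,T)=\inf\;\sup\;\frac{\E\sum_{t=1}^T\V^t(q^t)}{\V^\star},
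\]
where the infimum is over probing algorithms and the supremum is over fixed sequences of scores and messages.

\begin{theorem}\label{thm:var}
For all $1\le k\le n$ and $T\ge n^3$,
\[
\mathcal R(n,k,T)=\Theta\Big(1+\frac{n}{k\,\min\{k,\ln T\}}\Big).
\]
The upper bound is attained by a sampler that reads only independent draws from $q^t$. The lower bound uses only the scores $1$ and $1/n$.
\end{theorem}

A constant factor thus requires $k=\Omega(\sqrt n)$ however long we train. If the horizon is polynomial in $n$, it requires $k=\Omega(n/\ln n)$. In the hard instance, a hidden set of neighbors receives a constant fraction of the attention, yet any $k$ scores look almost exactly as they would without it.

Finally, we apply the sampler to training. Consider one attention layer on a graph $(\mathcal V,\mathcal E)$, with scores $\tilde\alpha_{ij}=\exp(f_{ij}(\theta))$, messages $h_j(\theta)$ and objective $F(\theta)=|\mathcal V|^{-1}\sum_i\ell_i(\mu_i(\theta))$. Assume that $\|h_j\|\le1$ and $0\le\ell_i\le1$, and that $f_{ij}$, $h_j$, $\ell_i$ and their derivatives are $1$-Lipschitz. The logits $f_{ij}$ may be arbitrarily large. The gradient of $\ell_i(\mu_i(\theta))$ is $\sum_j\alpha_{ij}\Psi_{ij}(\mu_i)$, where
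\[
\Psi_{ij}(x)=\big(\partial_\theta h_j+(h_j-x)\nabla f_{ij}^{\top}\big)^{\top}\nabla\ell_i(x).
\]
Give each vertex a copy of Algorithm~\ref{alg:main} with the plain profile and $\gamma=\frac12$. At step $t$, pick a vertex $i$ uniformly, run one step of its copy, and set $\theta_{t+1}=\theta_t-T^{-1/2}\sum_s\hat u_s\Psi_{iJ_s}(\hat\mu)$.

\begin{corollary}\label{cor:train}
Let $\V_i^\star$ be the optimum~\eqref{eq:V} over the steps at which $i$ was picked. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\theta_t)\|^2\le
C\Big(\frac1{\sqrt T}+\frac{\E\sum_i\V_i^\star}{kT}+\frac{|\mathcal E|\ln|\mathcal V|}{T}\Big).
\]
\end{corollary}

The sample size needed to train the true attention model is thus governed by the variance of the best samplers along the run. The degrees enter only through a term that vanishes with $T$.

\section{Conclusions}
We have determined what a bandit sampler can achieve under softmax attention. Its variance can be within a constant factor of the optimum only if it reads $\Omega(\sqrt n)$ neighbors per step. Its error can be within a constant factor of the optimal variance for every $k\ge2$, and the best factor tends to $4$ as $k$ grows. The guarantees concern a single aggregator, and we have not analyzed how errors propagate through a deep network or run experiments. We do not know whether a reward as simple as the plain one already attains the factor $4$.

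\clearpage
\appendix

\section{Algorithms}\label{app:alg}
The learner is EXP4 of Auer et al.~\cite{auer}, with a learning rate that does not depend on the horizon. In both cases of line~2 we have $\xi^{e,t}_j/q^t_j\le N/\gamma$ for all $e$ and $j$.

\begin{algorithm}[H]
\caption{EXP4, step $t$.}
\begin{algorithmic}[1]
\Require $\eta=\gamma^2/(2bN\Gamma^4)$ and weights $w_1,\dots,w_M$, initially all $1$.
\State Set $\bar w^t_e=w_e/\sum_{e'}w_{e'}$.
\State Let $\bar\xi$ be uniform on $[n]$ if $n\le M$, and $\bar\xi=\frac1M\sum_e\xi^{e,t}$ otherwise.
\State Return $q^t=(1-\gamma)\sum_e\bar w^t_e\,\xi^{e,t}+\gamma\bar\xi$.
\State On receiving the rewards, set for every $e$
\[
\hat r_e(t)=\frac1k\sum_{s=1}^k\frac{\xi^{e,t}_{J_s}}{q^t_{J_s}}\,\hat\beta_s^+\hat\beta_s^-,
\qquad w_e\gets w_e\exp(\eta\,\hat r_e(t)).
\]
\end{algorithmic}
\end{algorithm}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
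Let $u_j=\omega_j/(\omega_j+k)$ and $\Phi=\sum_j\alpha_ju_j=\U_k(q)/k$. Then $kq_ju_j=\alpha_j(1-u_j)$. The auxiliary estimator $\bar\mu=\sum_su_{J_s}h_{J_s}$ therefore has bias $-\sum_j\alpha_ju_jh_j$, of norm at most $\Phi$. Its variance is at most
\[
k\sum_jq_ju_j^2=\Phi-\sum_j\alpha_ju_j^2\le\Phi-\Phi^2 .
\]
Hence $\E\|\bar\mu-\mu\|^2\le\Phi$. Applying this with all messages equal to $1$ gives $\E(1-\sum_su_{J_s})^2\le\Phi$.

Let $Z=\sum_j\tilde\alpha_j$. Then $u_{J_s}=\tilde\omega_s/(\tilde\omega_s+kZ)$, so all the differences $\hat u_s-u_{J_s}$ have the sign of $kZ-z$. It follows that
\[
\|\hat\mu-\bar\mu\|\le\sum_s|\hat u_s-u_{J_s}|=\Big|1-\sum_su_{J_s}\Big| .
\]
The triangle inequality in $L^2$ gives $\E\|\hat\mu-\mu\|^2\le4\Phi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
The normalizer cancels in~\eqref{eq:beta}, so we may replace $\tilde\omega_s$ by $\omega_{J_s}$. Let $\phi(\tau)=\sum_jq_je^{-\tau\omega_j}$. This function decreases from $1$ to $0$, and $-\phi'(\tau)=\sum_j\alpha_je^{-\tau\omega_j}\le1$. From $1/x=\int_0^\infty e^{-\tau x}d\tau$ and independence,
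\begin{equation}\label{eq:laplace}
\rho_j:=\frac{\beta_j}{\omega_j}=\int_0^\infty e^{-\tau\omega_j}P'(\phi(\tau))\,d\tau,
\qquad
\beta_j=\int_0^\infty e^{-y}P'\big(\phi(y/\omega_j)\big)\,dy .
\end{equation}
Since $P'\ge0$, the first formula shows that $\rho_j$ is a nonincreasing function of $\omega_j$. Since $P'$ is nondecreasing, the second shows that $\beta_j$ is a nondecreasing function of $\omega_j$, with values in $[0,P'(1)]$. Moreover,
\[
\sum_j\alpha_j\rho_j=-\int_0^\infty\phi'(\tau)P'(\phi(\tau))\,d\tau=P(1)-P(0)=1 .
\]
Oppositely ordered sequences have nonpositive covariance under $\alpha$. Thus
\[
\sum_jq_j\beta_j^2=\sum_j\alpha_j\rho_j\beta_j\le\sum_j\alpha_j\beta_j .
\]

For the level, $\phi(\tau)\ge1-\tau$ gives $\rho_j\ge\int_0^1e^{-\tau\omega_j}P'(1-\tau)\,d\tau$. The function $P'(1-\tau)$ is a nonincreasing probability density on $[0,1]$ with mean $\int_0^1P$. It is therefore a mixture of uniform densities on intervals $[0,X]$, where $\E X=2\int_0^1P=:1/\kappa$. Using $(1-e^{-x})/x\ge1/(1+x)$ and then Jensen's inequality,
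\[
\rho_j\ge\E\,\frac{1-e^{-\omega_jX}}{\omega_jX}\ge\E\,\frac1{1+\omega_jX}\ge\frac{\kappa}{\kappa+\omega_j}.
\]
For $P(z)=z^d$, apply Jensen's inequality directly to~\eqref{eq:beta}. Since $\sum_jq_j\omega_j=1$, it gives $\beta_j\ge d\omega_j/(\omega_j+d-1)\ge d\omega_j/(d+\omega_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Let $T_D$ be the Chebyshev polynomial and $Q(x)=(1-T_D(1-2x))/(2x)$. This is a polynomial of degree $D-1$ with $Q(\sin^2\vartheta)=\sin^2(D\vartheta)/\sin^2\vartheta$. Hence $0\le Q(x)\le\min\{D^2,1/x\}$ on $[0,1]$. If $x\le D^{-2}$, then $\vartheta\le\pi/(2D)$, and so $Q(x)\ge4D^2/\pi^2\ge D^2/3$. Consequently
\[
A:=\int_0^1xQ(x)^4dx\ge\frac{D^4}{162},\qquad \int_0^1x^2Q(x)^4dx\le\frac{4D^2}{3}.
\]
Define
\[
S(y)=\frac1A\int_{1-y}^1(x-1+y)\,Q(x)^4dx,\qquad R(y)=(1-D^{-2})S(y)+D^{-2}y .
\]
Then $S(0)=S'(0)=0$, $S(1)=1$ and $S''\ge0$. So $R$ is a profile of degree at most $4D$ with $R_1=D^{-2}$. Also $\int_0^1S=\frac1{2A}\int_0^1x^2Q^4\le108/D^2$, which gives $\int_0^1R\le109/D^2$.

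Let $b=\lfloor k/(8D)\rfloor\ge k/(16D)$ and $P(z)=R(z^b)$. This is an admissible profile of degree at most $k/2$. By convexity $R(y)/y$ is nondecreasing, so $\int_0^1y\cdot(R(y)/y)\,dy\ge\frac12\int_0^1R(y)/y\,dy$. Hence
\[
\int_0^1P=\frac1b\int_0^1R(y)\,y^{1/b-1}dy\le\frac1b\int_0^1\frac{R(y)}y\,dy\le\frac{218}{bD^2}.
\]
By Proposition~\ref{prop:beta}, $P$ has level $bD^2/436\ge Dk/7000$.

Finally, $|R|\le1$ on $[0,1]$, so its coefficients in the basis $T_l(2y-1)$ are at most $2$ in absolute value. The absolute values of the monomial coefficients of $T_l(2y-1)$ sum to $T_l(3)\le6^l$. Thus $\Gamma\le4D^3\cdot2\sum_{l\le4D}6^l\le e^{CD}$.
\end{proof}

Two lemmas lead to Theorem~\ref{thm:upper}. Let $\E_t$ denote expectation given everything that precedes the draws of step $t$, including the scores of that step. Put $r_e(t)=\sum_j\xi_j^{e,t}\beta_j(t)^2\ge0$.

\begin{lemma}\label{lem:moments}
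For every admissible profile,
\[
\E_t\,\hat r_e(t)=r_e(t),\qquad \E_t|\hat r_e(t)|\le\Gamma^2r_e(t),\qquad |\hat r_e(t)|\le2bN\Gamma^2/\gamma .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\E_t[\hat\beta^+_s\hat\beta^-_s\mid J_s=j]=\beta_j^2$.

Let $a_s^\pm$ be the quantity~\eqref{eq:beta} for the profile $z^b$. Dropping terms from a denominator increases a fraction, so $|\hat\beta_s^\pm|\le\sum_ll|R_l|\,a_s^\pm=\Gamma R_1a_s^\pm$. Convexity of $R$ gives $R_1\le1$ and $P'(z)\ge R_1bz^{b-1}$. By~\eqref{eq:laplace}, this implies $\beta_j\ge R_1\E_t[a_s^\pm\mid J_s=j]$. The variables $a_s^+$ and $a_s^-$ are independent given $J_s$. Hence $\E_t[|\hat\beta_s^+\hat\beta_s^-|\mid J_s=j]\le\Gamma^2\beta_j^2$, which gives the second claim.

For the third, cut $\{1,\dots,k\}$ into $\lceil k/b\rceil\le2k/b$ intervals of length at most $b$. Let $W^\pm_s=\tilde\omega_{s\pm1}+\dots+\tilde\omega_{s\pm(b-1)}$. If $s$ lies in the interval $I$, then
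\[
\frac{a_s^+a_s^-}{b^2}=\frac{\tilde\omega_s^2}{(\tilde\omega_s+W_s^+)(\tilde\omega_s+W_s^-)}
\le\frac{\tilde\omega_s}{\tilde\omega_s+W_s^++W_s^-}\le\frac{\tilde\omega_s}{\sum_{s'\in I}\tilde\omega_{s'}} .
\]
So $\frac1k\sum_sa_s^+a_s^-\le2b$. Combine this with $\xi^{e,t}_j/q^t_j\le N/\gamma$.
\end{proof}

\begin{lemma}\label{lem:main}
If an admissible profile has level $\kappa$, then Algorithm~\ref{alg:main} satisfies
\[
\E\sum_{t=1}^T\U^t_\kappa(q^t)\le(1+10\gamma)\,\E\,\V^\star+\frac{4b\,\Gamma^4N\ln M}{\gamma^2}.
\]
Each term $\alpha_j^2/q_j$ in $\V^\star$ may be replaced by $\min\{\alpha_j^2/q_j,\,2P'(1)\alpha_j\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moments} and the choice of $\eta$, we have $|\eta\hat r_e|\le\gamma/\Gamma^2\le1$ and $\eta\,\E_t\hat r_e^2\le\gamma r_e$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:mgf}
\E_t\,e^{\eta\hat r_e(t)}\le1+\eta(1+\gamma)r_e(t),\qquad
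\E_t\,e^{-\eta\hat r_e(t)}\le e^{-\eta(1-\gamma)r_e(t)} .
\end{equation}
Telescoping $\ln\sum_ew_e$ gives
\[
\eta\max_e\sum_t\hat r_e(t)-\ln M\le\sum_t\ln\sum_e\bar w^t_e\,e^{\eta\hat r_e(t)} .
\]
By Jensen's inequality and the first part of~\eqref{eq:mgf}, the right side has expectation at most $\eta(1+\gamma)\E\sum_t\sum_e\bar w_e^tr_e(t)$. By the second part, $\exp\big(\eta\sum_t((1-\gamma)r_e(t)-\hat r_e(t))\big)$ has expectation at most $1$ for each $e$. Summing over $e$ and applying Jensen's inequality,
\[
\eta\,\E\max_e\sum_t\big((1-\gamma)r_e(t)-\hat r_e(t)\big)\le\ln M .
\]

Let $G=\max_e\sum_tr_e(t)$ and $B=\sum_t\sum_j\alpha_j(t)\beta_j(t)$. The definition of $q^t$ and Proposition~\ref{prop:beta} give
\[
(1-\gamma)\sum_t\sum_e\bar w^t_er_e(t)\le\sum_t\sum_jq_j^t\beta_j(t)^2\le B .
\]
Put $\chi=(1+\gamma)/(1-\gamma)^2$. Combining the last three displays and using $\chi(1-\gamma)\ge1$,
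\begin{equation}\label{eq:G}
\E\,G/\chi\le\E\,B+2\eta^{-1}\ln M .
\end{equation}

Now let $q^{\star,t}=\sum_ev_e\xi^{e,t}$ be any mixture, where $v$ may depend on the whole run. For each $t$ and $j$,
\[
2\alpha_j\beta_j\le\chi\min\Big\{\frac{\alpha_j^2}{q^{\star,t}_j},\,2P'(1)\alpha_j\Big\}+\frac{q^{\star,t}_j\beta_j^2}{\chi}.
\]
This is the AM--GM inequality if the first entry is the minimum, and follows from $\beta_j\le P'(1)$ otherwise. Summing gives $2B\le\chi\V^\star+G/\chi$ on every run. By~\eqref{eq:G}, $\E B\le\chi\,\E\V^\star+2\eta^{-1}\ln M$. Finally, $\sum_t\U^t_\kappa(q^t)\le B$ by the definition of level, and $\chi\le1+10\gamma$ on $[0,\frac12]$ by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:est}, $\E\,\Err\le\frac4k\E\sum_t\U^t_k(q^t)$.

For (a), use $\U_k/k\le\U_d/d$ and apply Lemma~\ref{lem:main} with $\kappa=b=d\ge k/2$ and $\Gamma=1$.

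For (b), take $D=7000$ in Proposition~\ref{prop:high} and $k_0=8D$. The profile has level $k$, and $\Gamma$ is an absolute constant. Apply Lemma~\ref{lem:main} with $b\le k$.

In both cases $P'(1)=bR'(1)\le k\Gamma$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We use scores equal to $0$ for convenience. Replacing them by a small positive number reveals no further information. It changes $\mu$ and $\V^\star=\big(\sum_j(\sum_t\alpha_j(t)^2)^{1/2}\big)^2$ by arbitrarily little.

(a) We may assume that $k$ is large. Put $\delta=k^{-1/8}$ and $p_0=\delta^4$. At each step, draw $p$ from the density $f(p)\propto\sin^2\big(\pi(p-p_0)/(\delta p_0)\big)$ on $[p_0,(1+\delta)p_0]$. Given $p$, the neighbors $j<n$ have independent scores $X_j\sim\mathrm{Bernoulli}(p)$ and message $1$. Neighbor $n$ has score $(n-1)\delta^3$ and message $-1$. If $\bar X$ is the average of the $X_j$, then
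\[
\mu=\psi(\bar X),\qquad \psi(x)=\frac{x-\delta^3}{x+\delta^3}.
\]
We have $0\le\psi'\le2\delta^{-3}$ on $[0,1]$, and $\psi'\ge(1-C\delta)\,2\delta^{-3}$ on the support of $f$.

Earlier steps are independent of $p$, and the reads of the current step can be simulated from $k$ independent $\mathrm{Bernoulli}(p)$ variables. These have Fisher information $I(p)=k/(p(1-p))\le(1+C\delta)\delta^{-12}$. The van Trees inequality~\cite{gill} states that, for a smooth prior density $f$ vanishing at the ends of its interval, every estimator satisfies
\[
\E(\hat\mu-\psi(p))^2\ge\frac{(\E\,\psi'(p))^2}{\E\,I(p)+\int(f')^2/f}.
\]
Here $\int(f')^2/f=4\pi^2/(\delta p_0)^2=4\pi^2\delta^{-10}$. The right side is thus at least $(1-C\delta)\,4\delta^6$. On the other hand,
\[
\E(\mu-\psi(p))^2\le4\delta^{-6}\cdot\frac{2p_0}{n-1}\le C\delta^{14}.
\]
The triangle inequality in $L^2$ gives $\E(\hat\mu-\mu)^2\ge(1-C\delta)\,4\delta^6=(1-C\delta)\,4\delta^{-2}/k$.

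As comparator take $q_n=\delta$ and $q_j=(1-\delta)/(n-1)$ for $j<n$. Since $\alpha_j\le X_j/((n-1)\delta^3)$ for $j<n$,
\[
\E\,\V^t(q)\le\frac1\delta+\frac{(1+\delta)p_0}{(1-\delta)\delta^6}\le(1+C\delta)\,\delta^{-2}.
\]
This proves (a). If the messages $1$ are changed to $0$, then $\mu=(\psi(\bar X)-1)/2$ and the error per step is at least $(1-C\delta)k^{1/4}/k$. The norm-weighted variance of the point mass on neighbor $n$ is at most $1$. This proves the remark after the theorem.

(b) Use $m=\lfloor k/(4K)\rfloor$ phases of $\lfloor n/(2k)\rfloor$ steps each, so that $T\ge n/(32K)$. In each phase, a fresh uniformly random neighbor has score $1$ and the others have score $0$. All messages are independent random signs, redrawn at every step. A phase has at most $n/2$ reads, so with probability at least $\frac12$ the special neighbor is never read. At a step where it is not read, the expected squared error is at least $1$. Hence $\E\,\Err\ge T/2$. The uniform distribution on the special neighbors shows that $\V^\star\le mT$, and so $K\V^\star/k\le T/4$.
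\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}, upper bound]
For $k<8$, the uniform distribution has $\V^t\le n$, which suffices because $\V^\star\ge T$.

For $k\ge8$, run Algorithm~\ref{alg:main} with $\gamma=\frac12$ and the profile of Proposition~\ref{prop:high} for
\[
D=\max\big\{1,\lfloor\min\{k/8,\;c\ln T\}\rfloor\big\}.
\]
Choose $c$ small enough that $\Gamma^4\le CT^{1/6}$. Since $bn\ln n\le n^{5/2}\le T^{5/6}$, Lemma~\ref{lem:main} gives $\E\sum_t\U^t_\kappa(q^t)\le6\V^\star+CT\le C\V^\star$ with $\kappa=\Omega(k\min\{k,\ln T\})$. Exploration ensures $\omega_j\le2n$. Therefore $\V^t(q^t)\le(1+2n/\kappa)\,\U^t_\kappa(q^t)$.
\end{proof}

The lower bound rests on the following construction.

\begin{lemma}\label{lem:hide}
Let $D\ge1$, $a\ge100D^2$ and $g\ge2$ be integers. There is a distribution $\nu$ on subsets $S$ of $[ga]$, and for each $A\subseteq[ga]$ of size $a$ a distribution $\nu_A$, with the following properties.
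\begin{enumerate}
\item[(i)] Under $\nu_A$, the set $S$ is either a singleton in $A$ or has more than $g$ elements. Each singleton in $A$ has probability at least $c/a$.
\item[(ii)] Let $|I|\le a$. Then $|\nu_A(S\supseteq I)-\nu(S\supseteq I)|\le2(4D^2/a)^{|I|}$, and the difference is zero if $|I|\le D+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le i\le3D^2$, let $\nu_i$ be uniform on the subsets of size $ig+1$. Let $\nu_{A,i}$ be $\nu_i$ conditioned on $|S\cap A|=i+1$. In particular, $\nu_{A,0}$ is uniform on the singletons in $A$.

\emph{Domination.} We claim that $\nu_i\ge\nu_{A,i}/(20\sqrt i)$ for $i\ge1$. Under $\nu_i$, the count $Y=|S\cap A|$ is hypergeometric, and
\[
\frac{\Pr(Y=y+1)}{\Pr(Y=y)}=\frac{(a-y)(ig+1-y)}{(y+1)(ga-a-ig+y)} .
\]
This ratio decreases in $y$. It is at least $1$ at $y=i-1$, and at $y=i$ it equals $\frac{i(g-1)+1}{(i+1)(g-1)}\in[\frac12,1]$. So $i$ is a mode and $\Pr(Y=i+1)\ge\frac12\Pr(Y=i)$. Also $\operatorname{Var}Y\le\E Y\le2i$. By Chebyshev's inequality, at most $7\sqrt i$ integers carry probability at least $\frac34$. Hence $\Pr(Y=i+1)\ge3/(56\sqrt i)$, which proves the claim.

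\emph{Extrapolation.} Take the $D+2$ nodes $\mathcal I=\{2,3\}\cup\{1,4,\dots,D^2\}$ and the Lagrange weights $\lambda_i=\prod_{i'\in\mathcal I\setminus\{i\}}i'/(i'-i)$. Every polynomial $f$ of degree at most $D+1$ satisfies $f(0)=\sum_{i\in\mathcal I}\lambda_if(i)$. For $1\le l\le D$,
\[
|\lambda_{l^2}|=\frac{6}{|l^2-2|\,|l^2-3|}\cdot\frac{2\,(D!)^2}{(D-l)!\,(D+l)!}\le\frac{12}{|l^2-2|\,|l^2-3|}.
\]
The other weights are $|\lambda_2|=3\prod_{l\le D}l^2/|l^2-2|$ and $|\lambda_3|=2\prod_{l\le D}l^2/|l^2-3|$, and both products converge. Therefore $\Lambda=\sum_{i\in\mathcal I}\sqrt i\,|\lambda_i|$ lies between $1$ and an absolute constant.

\emph{The distributions.} Set
\[
\nu=\frac1\Lambda\sum_{i\in\mathcal I}\sqrt i\,|\lambda_i|\,\nu_i,\qquad
\nu_A=\nu+\frac1{20\Lambda}\Big(\nu_{A,0}-\sum_{i\in\mathcal I}\lambda_i\nu_{A,i}\Big).
\]
The measure $\nu_A$ is nonnegative by the domination claim. It has mass $1$ because $\sum_i\lambda_i=1$. Property (i) follows.

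For (ii), let $I$ have $m_1$ elements in $A$ and $m_2$ outside $A$. In terms of falling factorials,
\[
\nu_{A,i}(S\supseteq I)=\frac{(i+1)_{m_1}}{(a)_{m_1}}\cdot\frac{(i(g-1))_{m_2}}{(a(g-1))_{m_2}} .
\]
This is a polynomial in $i$ of degree $|I|$, so the difference vanishes when $|I|\le D+1$. On $\mathcal I\cup\{0\}$ it lies between $0$ and $(4D^2/a)^{|I|}$. Together with $1+\sum_i|\lambda_i|\le2\Lambda$, this gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}, lower bound]
Constant scores show that $\mathcal R\ge1$. Let $D=\min\{k,\lceil\ln T\rceil\}$ and $a=100Dk$. It remains to prove $\mathcal R\ge cn/a$ when $n\ge2a$. Apply Lemma~\ref{lem:hide} with $g=\lfloor n/a\rfloor$, so that $ga\ge n/2$.

Choose $A$ uniformly at random, once. At each step draw $S\sim\nu_A$ independently. Give score $1$ to the members of $S$ and score $1/n$ to all other neighbors. All messages equal $1$. Then $1/(2|S|)\le\alpha_j\le1/|S|$ on $S$, and $\alpha_j\le1/n$ outside $S$.

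\emph{The comparator.} Let $q^\star$ be the average of the uniform distributions on $A$ and on $[n]$. Neighbors outside $S$ contribute at most $2$ to $\V^t(q^\star)$. By (i), those in $S$ contribute at most $\max\{2a,2n/g\}\le4a$. Hence $\V^\star\le5aT$ on every run.

\emph{What the algorithm sees.} Fix its random bits and its past observations. We may assume that it reads $k$ distinct neighbors in the current step. Each answer string $y\in\{0,1\}^k$ determines which neighbors are read. By inclusion--exclusion, the probability of $y$ is
\[
\sum_{y'\ge y}(-1)^{|y'|-|y|}\Pr(S\supseteq I_{y,y'}),
\]
where $I_{y,y'}$ consists of the neighbors read along $y$ at the positions where $y'$ is $1$. Sets not contained in $[ga]$ contribute zero. There are $\binom km2^m$ pairs $(y,y')$ with $|y'|=m$. By (ii), the total variation distance between the laws of the answers under $\nu_A$ and under $\nu$ is at most
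\[
\sum_{m=D+2}^k\binom km\Big(\frac{8D^2}{a}\Big)^m
\le\sum_{m=D+2}^k\Big(\frac{8eD}{100\,m}\Big)^m\le\frac{4^{-D}}{12}.
\]
If $D=k$, the sum is empty. Otherwise $T\le e^D$. In both cases the laws of the whole transcript are within distance $1/12$.

\emph{The loss.} Let $J$ be a uniform element of $A$. If the sets $S$ were drawn from $\nu$, then $q^t$ would be independent of $J$, which is uniform on $[ga]$. Markov's inequality would give $q^t_J\le4/(ga)$ with probability at least $\frac34$. In the true environment this probability is therefore at least $\frac23$. Given $A$, the current set $S$ is independent of $q^t$. By (i),
\[
\E\,\V^t(q^t)\ge c\,\E\frac1{4q_J^t}\ge\frac{c\,ga}{24}\ge\frac{c\,n}{48}.
\]
Sum over $t$. Some fixed sequence of scores gives at least the average loss, and it satisfies $\V^\star\le5aT$. Hence $\mathcal R\ge cn/(240a)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
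On the unit ball, $\Psi_{ij}$ is bounded by $3$ and is $4$-Lipschitz in $x$. It is also $C$-Lipschitz in $\theta$. The vector $(\alpha_{ij})_j$ is $2$-Lipschitz in $\theta$ for the $\ell_1$ norm. Hence $\nabla F$ is $C$-Lipschitz.

Let $G_t=\sum_j\alpha_{ij}\Psi_{ij}(\mu_i)$ be the true gradient at the vertex picked in step $t$, and let $\hat G_t$ be its estimate. Since the $\hat u_s$ sum to one, $\|\hat G_t\|\le3$ and
\[
\|\hat G_t-G_t\|\le4\|\hat\mu-\mu_i\|+\Big\|\sum_s\hat u_s\Psi_{iJ_s}(\mu_i)-G_t\Big\| .
\]
The weights $\hat u_s$ do not depend on the messages. So Proposition~\ref{prop:est} applies both to $h_j$ and to $\Psi_{ij}(\mu_i)/3$, and gives $\E_t\|\hat G_t-G_t\|^2\le196\,\U^t_k(q^t)/k$.

Given $\theta_t$, the mean of $G_t$ is $\nabla F(\theta_t)$. Smoothness and Young's inequality yield
\[
\E F(\theta_{t+1})\le\E F(\theta_t)-\frac1{2\sqrt T}\Big(\E\|\nabla F(\theta_t)\|^2-\E\|\hat G_t-G_t\|^2\Big)+\frac CT .
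\]
Sum over $t$ and use $0\le F\le1$. Then use $\U_k/k\le\U_d/d$ and apply Lemma~\ref{lem:main} at each vertex. The proof of that lemma is unchanged if steps at other vertices are counted with zero reward and zero variance. The additive terms total at most $C\sum_i|\mathcal N_i|\ln|\mathcal N_i|\le C|\mathcal E|\ln|\mathcal V|$.
\end{proof}

\end{document}
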